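# CONDITIONED MARKOV PROCESSES: A SHORT PROOF OF EXACT ENDPOINT CONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generating data under a hard constraint amounts to conditioning a Markov process on its endpoint. The main theorem of *Constrained Tabular Generation* (Anonymous, 2026) identifies the transition function, terminal law and generator of the conditioned process, and its proof also asserts that the process stays Feller. We derive these conclusions from one classical identity and one domination inequality. The argument needs no extension of measures, stopping times, resolvents or stochastic calculus. It gives the conditioned drift and jump rates from one derivative of the conditioning function instead of two. A two-state chain shows that the Feller assertion fails under the printed assumptions, and we prove it under a necessary and sufficient condition.

## 1 INTRODUCTION

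A generative model for tables is often asked for rows that obey a predicate and are distributed like the real rows that obey it. When the model is a Markov process running from noise to data (Holderrieth et al., 2025), the required sampler is an $h$-transform (Doob, 1957).

Anonymous (2026), henceforth CTG, establish this for processes that mix flow, diffusion and jumps. The formulas are classical. The work lies in allowing $h$ to vanish and in showing that the new process is Feller, which CTG single out as their advance. Their proof builds a measure before the terminal time, extends it, recovers the endpoint as a limit, and stops the process at the zeros of $h$. It then uses a tail bound that must be uniform in time but is not shown to be. The textbook repair goes through resolvents and the Hahn–Banach theorem. None of these steps is needed.

| Result | In CTG | Earlier route | Route here |
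|---|---|---|---|
| Conditioned process (Thm. 3.1) | Thm. 4.1 | Martingale limit, Carathéodory extension, càdlàg version | Bayes' rule (classical) |
| Generator (Thm. 3.2) | Thm. 4.2 | Expansions for a stopped process | An exact identity for difference quotients |
| Parameters (Cor. 3.3) | Cor. 4.3 | $h\in C^2$, with $hf$ assumed to be in the domain | One derivative of $h$, with the limit shown to exist |
| Feller property (Thm. 3.4) | Claim E.7 | Cemetery state, then resolvents and Hahn–Banach to close the gap | One inequality |

Figure 1: The results and what their proofs use.

**Contributions.**

**(1) A short proof of the whole theorem (§3.1).** Each conclusion starts from Eq. 4, which holds on the zeros of $h$ as well. The Bayes computation and the algebra of the generator are classical, and we do not claim to shorten their textbook forms. The gain over the known arguments is in the analytic part.

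**(2) The Feller property by domination (§3.2).** The semigroup at one fixed time dominates it at all earlier times. This gives strong continuity in a few lines, without functional analysis.

**(3) Exact hypotheses (§3.3).** We remove assumptions that are not needed and correct one that is too weak.

## 2 PRELIMINARIES AND NOTATION

**Notation.** The state space is $E=\mathbb R^m\times F$ with $F$ finite. Derivatives and $|x|$ refer to the numerical coordinates. Test functions form the class $\mathcal T=C_c^\infty(E)$, and $\|\cdot\|$ is the supremum norm.

**Markov processes and generators.** Let $(X_t)_{t\in[0,1]}$ be Markov under $\mathbb P$, with filtration $(\mathcal F_t)$, transition function $p$, initial law $p_0$ and terminal law $p_{\rm data}$. For bounded measurable $f$, put

$$T_{s,t}f(x)=\int f(y)\,p(s,t,x,dy),\qquad D_\delta f=\frac{T_{t,t+\delta}f-f}{\delta},\qquad \mathcal L_tf(x)=\lim_{\delta\downarrow0}D_\delta f(x).\tag{1}$$

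The time $t$ in $D_\delta$ is always fixed. We say that $X$ has *parameters* $(u_t,\sigma_t^2,Q_t)$ if, for all $f\in\mathcal T$,

$$\mathcal L_tf(x)=\nabla f(x)^\top u_t(x)+\tfrac12\nabla^2f(x)\cdot\sigma_t^2(x)+\int[f(y)-f(x)]\,Q_t(dy,x),\tag{2}$$

where $\sigma_t^2(x)$ is positive semi-definite and $Q_t(\cdot,x)$ is a finite measure.

**Conditioning.** Fix a measurable $S\subseteq E$ with $c:=\mathbb P(X_1\in S)>0$, and set

$$h_t=h(t,\cdot)=T_{t,1}\mathbf 1_S,\qquad U_t=\{h_t>0\},\qquad U=\{(t,x):0\le t<1,\ x\in U_t\}.$$

The Chapman–Kolmogorov equation gives $T_{s,t}h_t=h_s$. The process $X^S$ is obtained by giving the law of $X$ on each $[0,t]$ the density $h_t(X_t)/c$. Objects attached to it carry a superscript $S$. Assumptions 1–4 are listed in Appendix B.

## 3 EXACT CONDITIONING OF MARKOV PROCESSES

### 3.1 The conditioned process and its generator

**Theorem 3.1 (Endpoint-conditioned process).** *With no regularity assumption: (i) $X^S$ is Markov, and $X^S_t\in U_t$ almost surely for each $t$; (ii) its transition function, for $x\in U_s$, and its initial law are*

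$$p^S(s,t,x,dy)=\frac{h_t(y)}{h_s(x)}\,p(s,t,x,dy),\qquad p_0^S(dx)=\frac{h_0(x)}{c}\,p_0(dx);\tag{3}$$

*(iii) $X_1^S$ has law $p_{\rm data}(\cdot\mid S)$.*

The proof is in Appendix C.1. Let $T^S_{s,t}$ be the operator of $p^S$, set to zero off $U_s$. Then

$$h_s\,T^S_{s,t}f=T_{s,t}(h_tf)\qquad\text{on all of }E.\tag{4}$$

On $U_s$ this is the definition. Off $U_s$ both sides vanish, because $|T_{s,t}(h_tf)|\le\|f\|h_s$. The zeros of $h$ therefore need no separate construction.

**Theorem 3.2 (Generator of the conditioned process).** *Let Assumptions 1 and 2 hold, and let $t<1$, $f\in\mathcal T$ and $x\in U_t$. Then $\mathcal L_th_t(x)$ exists. Moreover, $\mathcal L^S_tf(x)$ exists if and only if $\mathcal L_t(h_tf)(x)$ does, and in that case*

$$\mathcal L_t^Sf(x)=\frac{\mathcal L_t(h_tf)(x)-f(x)\,\mathcal L_th_t(x)}{h_t(x)}.\tag{5}$$

*If the limit defining $\mathcal L_t(h_tf)$ is uniform and $f$ satisfies Assumption 4, then the limit defining $\mathcal L^S_tf$ is uniform on $U_t$.*

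*Sketch:* Eq. 5 holds exactly for the difference quotients, before any limit is taken (Appendix C.2).

Eq. 5 only makes sense when $\mathcal L_t(h_tf)(x)$ exists, and CTG assume this in their proof. The next result shows that it is automatic wherever $h_t$ is differentiable.

**Corollary 3.3 (Conditioned parameters).** *Let Assumptions 1 and 2 hold, and let $X$ have parameters $(u_t,\sigma_t^2,Q_t)$. Suppose that $t<1$ and that $h_t$ is differentiable at the point $x\in U_t$. Then $\mathcal L_t^Sf(x)$ exists for every $f\in\mathcal T$, and it has the form of Eq. 2 with*

$$u_t^S=u_t+\sigma_t^2\nabla\log h_t,\qquad\sigma_t^{2,S}=\sigma_t^2,\qquad Q_t^S(dy,x)=\frac{h_t(y)}{h_t(x)}\,Q_t(dy,x).\tag{6}$$

The proof (Appendix C.3) uses neither the Feller property of $X^S$ nor a structure theorem for its generator.

### 3.2 The Feller property

Extend functions on $U$ by zero. For $(s,x)\in U$, define

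$$\bar T^S_\delta f(s,x)=T^S_{s,s+\delta}\big[f(s+\delta,\cdot)\big](x)\quad\text{if }s+\delta<1,$$

and $\bar T^S_\delta f(s,x)=0$ otherwise. By Theorem 3.1, these operators form a semigroup of positive contractions. It is *Feller* if it preserves $C_0(U)$ and $\|\bar T^S_\delta f-f\|\to0$ as $\delta\downarrow0$ for every $f\in C_0(U)$.

**Theorem 3.4 (Feller property).** *Under Assumptions 1 and 2, the semigroup $(\bar T^S_\delta)$ is Feller if and only if Assumption 3 holds.*

*Sketch:* Eq. 4 gives convergence on compact sets. For the tails, a process that is in a compact set at time $\delta$ is probably still near it at a slightly later fixed time $a$. Hence a single function $\bar T^S_a\varphi\in C_0(U)$ dominates every $\bar T^S_\delta f$ with $\delta\le a$ (Appendix C.4).

### 3.3 Deviations from the statements of CTG

Theorems 3.1 and 3.2 and Corollary 3.3 contain Theorems 4.1 and 4.2 and Corollary 4.3 of CTG, with fewer hypotheses.

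The Feller assertion, their Claim E.7, is false as printed, and two changes are forced.

1. The decay in Assumption 3 must hold along every way of leaving $U$, including approach to the zeros of $h$. CTG require it only as $|x|\to\infty$ at fixed times.
2. Time $1$ must be left out of the state space.

Appendix C.5 gives a two-state example for each. Since our condition is necessary, Theorem 3.4 covers every case of their setting in which the Feller property holds before time $1$. Remark C.2 records what the printed condition does give.

## 4 CONCLUSION

Eq. 4 yields the law of the conditioned process by the tower property and its generator by subtraction. Together with positivity, it also yields the Feller property. The corrections used for sampling do not depend on that property, so they remain valid for models in which it fails.

---

# APPENDIX

## A RELATED WORK

The transform, and with it Eq. 4, goes back to Doob (1957). Its derivation from Bayes' rule is standard, and Chetrite & Touchette (2015) review the transform and its history.

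**(Guo et al., 2026)** treat diffusions by constructing the law before the terminal time and passing to a limit. CTG adapt that argument to processes with jumps.

**(Palmowski & Rolski, 2002)** and **(Corstanje et al., 2023)** give Eq. 5 for positive $h$ and the extended generator, which is defined through local martingales. **(Zlotchevski & Chen, 2024)** treat the martingale problem for jump diffusions and allow $h$ to vanish. These generator formulas do not by themselves give the Feller property.

**(Léonard, 2011)** recalls the easy derivation for positive $h$ when $h$ and $hf$ lie in the domain. He then removes that regularity under an entropy condition, obtaining identities almost everywhere. Corollary 3.3 asks more of $h$, but holds at a prescribed point and has an elementary proof. Its device of weighting the kernel by $|y-x|^2$ is borrowed from the classical proof of the Lévy–Khintchine formula (Feller, 1971, Ch. XVII).

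**(Revuz & Yor, 1999, Prop. III.2.4)** give the standard route to strong continuity, through resolvents, Hahn–Banach and the Riesz representation; see also Kostrykin et al. (2011). Combined with the classical formulas, it is the simplest earlier route to the full theorem that we know. It starts from pointwise convergence. Here locally uniform convergence comes for free, and Eq. 10 exploits this. The idea behind Eq. 10 is akin to that of Ottaviani's maximal inequality. Decay conditions like Assumption 3 are the usual test for preserving $C_0$ (Schilling & Wang, 2011, Prop. 4.5), and the necessity argument appears in CTG, Appendix E.8.

## B REGULARITY ASSUMPTIONS

The numbering follows CTG, Appendix B.4.

1. The operators $\bar T_\delta g(s,x)=T_{s,s+\delta}[g(s+\delta,\cdot)](x)$ form a Feller semigroup on $C_0([0,\infty)\times E)$. As in CTG, $p$ is taken to be defined for all times.
2. The function $h$ is continuous on $[0,1)\times E$. For each $t<1$, the functions $k_\delta:=D_\delta h_{t+\delta}=(h_t-h_{t+\delta})/\delta$ converge uniformly as $\delta\downarrow0$.
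3. For each $\delta\ge0$ and compact $K\subset U$, we have $\bar T^S_\delta\mathbf 1_K(z)\to0$ as $z$ leaves every compact subset of $U$.
4. For the given $t$ and $f$, there are compact sets $K,K'$ with $\operatorname{supp}f\subseteq K\subseteq K'\subseteq U_t$ and $\sup_{x\in U_t\setminus K'}p^S(t,t+\delta,x,K)=o(\delta)$.

The second half of Assumption 2 is CTG's condition $h_t\in\mathcal D(\mathcal L_t)$, as defined by their Eq. 28 and used in their Appendix E.2. Assumption 3 is corrected as explained in §3.3. Assumption 4 is theirs when $K=B_R$ and $K'=B_{2R}$: their proof places $\operatorname{supp}f$ in $B_R$ and needs $1/h_t$ bounded on $B_{2R}$.

We use one standard fact about measures, a form of the portmanteau theorem (Klenke, 2014, Thm. 13.16).

**(W)** *Let $\mu_\delta,\mu$ be finite measures on $E$. If $\int\varphi\,d\mu_\delta\to\int\varphi\,d\mu$ for all $\varphi\in\mathcal T\cup\{1\}$, then the same holds for all bounded continuous $\varphi$.*

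Applying Assumption 1 to $g$ times a cutoff in time gives $T_{t,t+\delta}g\to g$ uniformly for $g\in C_0(E)$. By (W), the convergence holds pointwise for bounded continuous $g$.

## C PROOFS

### C.1 Proof of Theorem 3.1

Let $\mathbb P^S=\mathbb P(\cdot\mid X_1\in S)$. Since $\mathbb P(X_1\in S\mid\mathcal F_t)=h_t(X_t)$, every bounded $\mathcal F_t$-measurable $Z$ satisfies

$$c\,\mathbb E^S[Z]=\mathbb E[Z\,h_t(X_t)].\tag{7}$$

So $X^S$ is $X$ under $\mathbb P^S$, which is (iii). Eq. 7 also gives $p_0^S$ and $\mathbb P^S(X_t\notin U_t)=0$.

For $s\le t$, bounded measurable $f$ and bounded $\mathcal F_s$-measurable $Z$, Eqs. 7 and 4 give

$$c\,\mathbb E^S[Zf(X_t)]=\mathbb E[Z\,T_{s,t}(h_tf)(X_s)]=\mathbb E[Z\,(h_sT^S_{s,t}f)(X_s)]=c\,\mathbb E^S[Z\,T^S_{s,t}f(X_s)].$$

This is the Markov property with kernel $p^S$. Taking $f=\mathbf 1_{U_t}$ in Eq. 4 shows that $p^S(s,t,x,\cdot)$ is a probability on $U_t$ for $x\in U_s$. Finally, for $r\le s\le t$,

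$$h_rT^S_{r,s}T^S_{s,t}f=T_{r,s}T_{s,t}(h_tf)=h_rT^S_{r,t}f,$$

which is the Chapman–Kolmogorov equation on $U_r$. ∎

**Remark C.1.** The proof works on any measurable state space. Since $\mathbb P^S\le\mathbb P/c$, almost sure path properties pass to $X^S$, and so does a finite expected number of jumps. In particular, the identity $X_{1-}=X_1$ for a càdlàg Feller process passes to $X^S$. Defining the endpoint as a left limit, as CTG do, therefore gives the same process.

### C.2 Proof of Theorem 3.2

By Eq. 4 and $h_t=T_{t,t+\delta}h_{t+\delta}$,

$$h_t\,D^S_\delta f=\frac{T_{t,t+\delta}(h_{t+\delta}f)-f\,T_{t,t+\delta}h_{t+\delta}}{\delta}=D_\delta(h_{t+\delta}f)-f\,D_\delta h_{t+\delta}.\tag{8}$$

The last term converges uniformly by Assumption 2. For time-dependent $g$, CTG define $\mathcal L_tg_t$ as $\lim D_\delta g_{t+\delta}$. With that convention, letting $\delta\downarrow0$ proves both the equivalence and Eq. 5.

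Freezing $h$ at time $t$, as in Eq. 1, gives the same limits. Indeed, $k=\lim k_\delta$ is bounded and continuous, so for $g\in\{f,1\}$,

$$D_\delta(h_tg)-D_\delta(h_{t+\delta}g)=(T_{t,t+\delta}-I)(k_\delta g)\longrightarrow0.$$

The convergence is pointwise for $g=1$. It is uniform for $g=f$, since $kf\in C_0(E)$.

For the last assertion, $1/h_t$ is bounded on $K'$, so Eq. 8 gives uniform convergence there. On $U_t\setminus K'$ we have $|D^S_\delta f|\le\|f\|\,p^S(t,t+\delta,\cdot,K)/\delta$, which tends to $0$ uniformly. ∎

Time-dependent test functions, as in CTG's Theorem E.8, are handled by putting $f_{t+\delta}$ for $f$ in Eq. 8. The set $K$ should then contain their supports for small $\delta$.

### C.3 Proof of Corollary 3.3

By Theorem 3.2 and linearity, it suffices to compute $\mathcal L_t\big[(f-f(x))h_t\big](x)$ and divide by $h_t(x)$. Choose $\ell\in\mathcal T$ with the same value and gradient as $h_t$ at $x$, and write

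$$(f-f(x))\,h_t=(f-f(x))\,\ell+r.$$

The first term is a test function. By Eq. 2 and the product rule, it contributes

$$h_t\nabla f^\top u_t+\nabla f^\top\sigma_t^2\nabla h_t+\tfrac12h_t\nabla^2f\cdot\sigma_t^2+\int[f(y)-f(x)]\,\ell(y)\,Q_t(dy,x),$$

with the first three terms evaluated at $x$. Eq. 6 follows once we show that $D_\delta r(x)\to\int r(y)\,Q_t(dy,x)$.

Choose a smooth $w$ that equals $|y-x|^2$ near $x$, is positive except at $x$, and equals $1$ outside a compact set. For $\varphi\in\mathcal T\cup\{1\}$, the product $w\varphi$ is a test function plus a constant, and it vanishes at $x$. Eq. 2 therefore gives

$$\frac1\delta\int\varphi(y)w(y)\,p(t,t+\delta,x,dy)\longrightarrow\varphi(x)\operatorname{tr}\sigma_t^2(x)+\int\varphi(y)w(y)\,Q_t(dy,x).$$

By (W), this holds for every bounded continuous $\varphi$. The remainder $r=(f-f(x))(h_t-\ell)$ is bounded, continuous and $o(|y-x|^2)$ at $x$. So we may take $\varphi=r/w$ with $\varphi(x)=0$, which gives the required limit. ∎

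### C.4 Proof of Theorem 3.4

Suppose Assumption 3 holds. The operators are contractions and $C_c(U)$ is dense in $C_0(U)$, so it suffices to treat $f\in C_c(U)$ with $\|f\|\le1$.

**Step 1: compact sets.** The set $U$ is open in $[0,\infty)\times E$, so $hf\in C_c([0,\infty)\times E)$. Eq. 4 reads

$$\bar T^S_\delta f=\bar T_\delta(hf)/h\qquad\text{on }U.\tag{9}$$

By Assumption 1, this function is continuous and tends to $f$ uniformly on compact subsets of $U$ as $\delta\downarrow0$. By Assumption 3, it lies in $C_0(U)$.

**Step 2: tails.** Choose $\varphi\in C_c(U)$ with $\varphi\ge0$ and $\varphi=2$ on $\operatorname{supp}f$. By Step 1 applied to $\varphi$, there is $a>0$ such that $\bar T^S_r\varphi\ge1$ on $\operatorname{supp}f$ for all $r\in[0,a]$. Hence $|f|\le\bar T^S_{a-\delta}\varphi$ on $U$ for $\delta\in[0,a]$. Applying $\bar T^S_\delta$ gives

$$\boxed{\;|\bar T^S_\delta f|\le\bar T^S_a\varphi\qquad\text{for all }0\le\delta\le a.\;}\tag{10}$$

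For $\varepsilon>0$, the set $\{\bar T^S_a\varphi\ge\varepsilon\}$ is compact by Step 1. On it, $\bar T^S_\delta f\to f$ uniformly. Off it, Eq. 10 at times $\delta$ and $0$ gives $|\bar T^S_\delta f-f|\le2\varepsilon$. Thus $\|\bar T^S_\delta f-f\|\to0$.

Conversely, suppose the semigroup is Feller and $K\subset U$ is compact. Choose $\varphi\in C_c(U)$ with $\varphi\ge\mathbf 1_K$. Then $\bar T^S_\delta\mathbf 1_K\le\bar T^S_\delta\varphi\in C_0(U)$, which gives Assumption 3. ∎

**Remark C.2.** The printed form of Assumption 3 says that $p^S(s,t,x,K)\to0$ as $|x|\to\infty$, for fixed $s\le t<1$ and compact $K\subset U_t$. Under that form, the same two steps apply at a fixed $s$. They show that for $f\in C_0(U)$, the function $\bar T^S_\delta f(s,\cdot)$ is continuous and vanishes as $|x|\to\infty$. It also tends to $f(s,\cdot)$ uniformly on each closed subset of $E$ contained in $U_s$, and so on all of $E$ when $h_s>0$ everywhere.

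### C.5 Necessity of the changes in §3.3

Let $E=\{0,1\}$, $S=\{1\}$ and $X_0=0$. The chain jumps from $0$ to the absorbing state $1$ at a bounded continuous rate $\lambda(t)$. Then

$$h(t,1)=1,\qquad h(t,0)=1-\exp\Big(-\int_t^1\lambda(r)\,dr\Big).$$

All seven assumptions printed in CTG hold: the transition probabilities are continuously differentiable in time, there is at most one jump, and the conditions at large $|x|$ are empty.

**Zeros of $h$.** Take $\lambda(t)=(\tfrac12-t)_+$, so that $U_t=\{1\}$ for $t\ge\tfrac12$. Choose $f\in C_c(U)$ with $f(\tfrac34,1)=1$. As $s\uparrow\tfrac12$, the point $(s,0)$ leaves every compact subset of $\{h>0\}$. Yet

$$\bar T^S_{1/4}f(s,0)=f(s+\tfrac14,1)\longrightarrow1.$$

So $C_0$ is not preserved. The cemetery of CTG is a separate component and does not affect this.

**The terminal time.** Take $\lambda\equiv1$ and keep time $1$ in the state space. The indicator $f$ of $[0,1]\times\{1\}$ is continuous with compact support. Started from $(1-\delta,0)$, where $f=0$, the conditioned process is at $(1,1)$ after time $\delta$, where $f=1$. This holds for every $\delta\in(0,1]$, so strong continuity fails.
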